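\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\hh}{\mathfrak{h}}

\title{Graphon Quantum Filtering at the Spin-Glass Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

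\begin{document}
\maketitle

\begin{abstract}
We study $N$ continuously observed finite-dimensional quantum particles. Their couplings are independent, with symmetric sub-Gaussian fluctuations of size $N^{-1/2}$ and continuous graphon profiles for the mean and the variance. The initial state is a product, and the operators through which the particles interact undergo unobserved dephasing at some rate $\kappa>0$. At this scale the state of one particle, conditioned on all the records, can depend at leading order on the records of the others.

We derive the system that replaces the mean-field Belavkin equation: a one-particle filter with memory, driven by its own record and by a self-consistent random field. It has a solution for every horizon $T$. Whenever the solution is unique, we prove propagation of chaos for the conditional state at time $T$ and approximate its marginals by message passing. Uniqueness holds if $16\|\mathcal T_w\|(T^2+T/\kappa)<1$, where $\mathcal T_w$ is the operator of the variance graphon. For all horizons and coupling strengths, we bound the limiting purity of the exact filter from both sides. If the coupling operators are heterodyned with a randomized efficiency, we also show, with no smallness condition, that every limit point is a random product state described by a solution of the system.
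\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

The conditional state of $N$ monitored quantum particles is a matrix of size exponential in $N$. Mean-field filtering theory seeks to compute its marginals from one-particle problems. Kolokoltsov \cite{K21,K22} achieved this for equal couplings $1/N$. Amini, Amini, Chalal and Guo \cite{AACG} introduced heterogeneous couplings with profile $\bar w$, for which the limit is a family of Belavkin equations with Hamiltonians
\begin{equation}\label{eq:hartree}
\tilde H+\int_0^1\bar w(u,v)\,A^{\E[\gamma_{t,v}]}\,\dd v,\qquad A^\rho:=\tr_2\big(A(\mathbf 1\otimes\rho)\big).
\end{equation}
They justified this limit for block-wise graphons and asked about general non-exchangeable systems.

In these limits the estimation problem decouples. Given its own record, the other $N-1$ records say asymptotically nothing about a particle. The realization of a random graph also disappears, since only its mean enters \eqref{eq:hartree}. Both features come from the fact that the couplings $J_{ij}$ satisfy $\sum_jJ_{ij}^2\to0$.

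This paper concerns the scale at which the disorder survives,
\begin{equation}\label{eq:J}
J_{ij}=\frac{\bar w(u_i,u_j)}{N}+\frac{g_{ij}}{\sqrt N},\qquad \E g_{ij}=0,\quad \E g_{ij}^2=w(u_i,u_j),\quad u_i=\frac iN .
\end{equation}
It is the scale of the transverse-field Sherrington--Kirkpatrick model, of Heisenberg spin glasses and of randomly signed dense graphs. Each other record now shifts the estimate of a given particle by about $N^{-1/2}$, and the total effect is of order one; Section~\ref{sec:app} gives an explicit example. We ask what the exact filter, which knows the couplings and every record, converges to.

\paragraph*{Primary contributions.}
We work in finite dimension, from a product initial state, under two assumptions stated in Section~\ref{sec:particles}. The kernels $\bar w,w$ are continuous and the $g_{ij}$ are independent, symmetric and sub-Gaussian. The operators that appear in the interaction are dephased at a rate $\kappa>0$ by channels that are not observed. The interaction need not commute with the local Hamiltonian or with the measurement, and mixed states, inefficient detectors and local feedback are allowed.

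We first identify the limiting system. Let $R(h;y)$ be the unnormalized one-particle filter at time $T$, with record $y$ and an external field $h$ that has both Hamiltonian and non-Hamiltonian components. The particle with label $u$ has the state
\[
\gamma_u\ \propto\ \exp\Big(\tfrac12\big\langle C_u-q_u,\nabla_h^2\big\rangle\Big)R(h;y).
\]
Here $h$ is the observer's estimate of the field exerted on the particle during $[0,T]$. Before reweighting by the likelihood it is Gaussian, with mean $\mu_u$ and covariance $q_u$. The unresolved part $C_u-q_u$ acts as a bath with memory. The triple $(\mu,C,q)$ solves the self-consistent system \eqref{eq:system}, which reduces to \eqref{eq:hartree} when $w=0$. Theorem~\ref{thm:wp} constructs a least solution for every $T$. It also proves uniqueness when
\begin{equation}\label{eq:small}
16\,\tau\,\|\mathcal T_w\|<1,\qquad \tau:=T^2+T/\kappa .
\end{equation}
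This condition does not involve $\bar w$, the local Hamiltonian, or the strength and efficiency of the measurement.

Our main result is Theorem~\ref{thm:chaos}. Whenever \eqref{eq:system} has only one solution, the conditional state of $k$ particles at time $T$ converges in law to a tensor product of $k$ independent states $\gamma_u$. Moreover, as $N\to\infty$, any given accuracy is reached by a message-passing scheme of fixed depth $p$, using $O(N^p)$ evaluations of one-particle maps. Without uniqueness, the same theorem bounds the purity of the exact filter from both sides by solutions of \eqref{eq:system}.

Theorem~\ref{thm:het} requires neither smallness nor uniqueness. Suppose that the coupling operators are heterodyned, with an efficiency drawn uniformly from a compact subinterval of $(0,1)$. Then the conditional state factorizes for every horizon and every coupling strength, and each of its limit points is described by a possibly random solution of \eqref{eq:system}.

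The main obstacle is that adding a particle to the system involves the past of its neighbours, conditioned on later records. These conditional ``expectations'' are weak values. They are complex, unbounded, and not averages under a probability measure on trajectories. The dephasing channels solve this problem. If their output is heterodyned by a fictitious second observer, all the weak values we need become posterior moments of a classical hidden record. Counting the quanta in the same channels bounds their fourth moments, uniformly in $N$, the couplings and the measurement. These two facts make the cavity method of Bayesian inference applicable.

\paragraph*{Related literature.}
At the scale $1/N$, the results of \cite{K21,K22,AACG} have been extended to infinite-dimensional models \cite{dBGH,K26} and to mixed states and inefficient detection \cite{Guo}. Fluctuations are studied in \cite{Kar}. These are the closest results on the conditional state, and in all of them the limit is a Markovian filter driven by the particle's own record.

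At the scale $N^{-1/2}$, unconditioned dynamics are described in physics by a self-consistent Gaussian bath \cite{CL}; see \cite{AMT} for a real-time cavity method on networks. Rigorous results include \cite{BAG} for classical Langevin dynamics and \cite{B1,B2} for layered quantum circuits. Our pair $(\mu,C)$ is of this type. The new object is $q$, which describes the conditioning. We know of no earlier identification of the conditional state given all records at this scale.

Several ideas in the proofs are borrowed. The two-replica analysis of cavity fields is standard for spin glasses \cite{Tal} and in inference \cite{LM}. Removing correlations by revealing a few variables comes from \cite{Mon,RT}, and the comparison of such an assisted estimator with a local one comes from \cite{Mon}. The self-avoiding iteration is modelled on \cite{CT}. Generating functionals of output records are treated in \cite{BG}. Hidden records are used for smoothing in \cite{GW}, and as dilations in \cite{AACG,Guo}.

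\paragraph*{Organization.}
Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:particles} defines the particle system. Section~\ref{sec:MF} studies the limiting system. Section~\ref{sec:chaos} proves propagation of chaos. Section~\ref{sec:app} treats an Ising example, and Section~\ref{sec:end} lists what remains open.

\paragraph*{Some notations and facts.}
We write $I=[0,1]$, $[N]=\{1,\dots,N\}$ and $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The norm of the integral operator with kernel $w$ on $L^2(I)$ is $\|\mathcal T_w\|$. Hilbert--Schmidt operators are identified with their kernels, and $\preceq$ is the operator order. The letter $c$ denotes constants independent of $N$.

\section{Preliminaries}\label{sec:pre}

\subsection{Quantum filtering}
Consider, in finite dimension, the linear filtering equation
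\[
\dd\varrho_t=-\ii[H_t,\varrho_t]\dd t+\sum_e\mathcal D[L_e]\varrho_t\,\dd t+\sum_e\sqrt{\eta_e}\,(L_e\varrho_t+\varrho_tL_e^\dagger)\,\dd Y^e_t .
\]
Here $Y$ is a Wiener process under a reference measure $\QQ$, $H$ is bounded and progressively measurable, and $\eta_e\in[0,1]$. We use the following standard facts \cite{BG}.

\begin{itemize}
\item[(F1)] The propagator $\Lambda_{t,s}$ is completely positive and preserves the trace in conditional mean given the past at time $s$. It therefore contracts $\E_\QQ\|\cdot\|_1$ on adapted Hermitian matrices. Complete positivity persists if the term $L_e\varrho L_e^\dagger$ is deleted for channels with $\eta_e=0$.
\item[(F2)] The normalized solution $\rho_t=\varrho_t/\tr\varrho_t$ is the conditional state. Under the physical measure $\tr\varrho_T\cdot\QQ$, the record is a Wiener process plus the drift $\sqrt{\eta_e}\tr((L_e+L_e^\dagger)\rho_t)$. Averaging $\varrho$ over a record that does not enter $H$ sets the efficiency of that channel to zero.
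\item[(F3)] On an enlarged space, $\varrho_T=\E_\QQ[\psi\psi^\dagger\mid Y]$. Here $\psi$ is the value at $T$ of a linear stochastic Schr\"odinger evolution whose propagators preserve the $L^2(\QQ)$ norm of adapted vectors. Inserting left and right multiplications by self-adjoint operators at intermediate times produces $\E_\QQ[\psi'\psi''^\dagger\mid Y]$, where $\psi'$ carries the left insertions and $\psi''$ the right ones.
\end{itemize}

\subsection{Convergence of random kernels}
We say that random elements of a separable Hilbert space \emph{converge in law} if their norms are tight and their coordinates converge jointly in law. Tightness of the norms provides convergent subsequences. By Skorokhod's theorem, applied to the coordinates and the norm, we may assume almost sure weak convergence along further subsequences. The continuous mapping theorem therefore holds for weakly sequentially continuous maps. For families indexed by $u\in I$, we use the supremum of the norms and regard each coordinate as an element of $C(I)$.

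\section{Disordered many-body observed quantum particles}\label{sec:particles}

Let $\mathbb H=\mathbb C^d$. We take a pair interaction
\[
A=\sum_{a=1}^r\lambda_a\,X_a\otimes X_a,\qquad X_a=X_a^\dagger,\quad \sum_aX_a^2\preceq\mathbf 1,\quad \lambda_a\in[-1,1].
\]
Every self-adjoint exchange-symmetric $A$ has this form up to a scalar, which can be absorbed in the couplings. Each particle has finitely many channels $L_e$ with efficiencies $\eta_e\in[0,1]$, and a record $Y^i=(Y^{i,e})_e$. Its Hamiltonian $\tilde H_t(Y^i)$ is a bounded non-anticipating function of that record, the same for all particles. The unnormalized state solves
\begin{align}\label{eq:N}
\dd\boldsymbol\varrho_t={}&-\ii\Big[\sum_i\tilde H_t(Y^i)_i+\sum_{i<j}J_{ij}A_{ij},\,\boldsymbol\varrho_t\Big]\dd t+\sum_i\Big(\sum_e\mathcal D[L_{e,i}]+\kappa\sum_a\mathcal D[X_{a,i}]\Big)\boldsymbol\varrho_t\,\dd t\nonumber\\
&+\sum_{i,e}\sqrt{\eta_e}\,\big(L_{e,i}\boldsymbol\varrho_t+\boldsymbol\varrho_tL_{e,i}^\dagger\big)\dd Y^{i,e}_t,\qquad \boldsymbol\varrho_0=\rho_0^{\otimes N},
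\end{align}
where $\rho_0$ is any density matrix. Under $\QQ$ the records are independent Wiener processes, independent of $J$. Put $\PP=\tr\boldsymbol\varrho_T\cdot\QQ$. The object of study is the conditional marginal
\[
\rho_T^K=\tr_{[N]\setminus K}\boldsymbol\varrho_T\big/\tr\boldsymbol\varrho_T,\qquad K\subset[N].
\]
The following assumptions hold throughout.

\begin{assumption}\label{as:J}
The couplings $J_{ij}=J_{ji}$ are given by \eqref{eq:J}, with continuous symmetric kernels $\bar w$ and $w\ge0$. The variables $(g_{ij})_{i<j}$ are independent, have symmetric laws, and satisfy $\E g_{ij}^{2n}\le c_0^{2n}(2n-1)!!$ for a fixed $c_0$ and all $n$.
\end{assumption}

\begin{assumption}\label{as:k}
The rate $\kappa$ is positive.
\end{assumption}

Assumption~\ref{as:J} covers Gaussian couplings and Bernoulli$(w)$ edges with random signs. The dephasing term in \eqref{eq:N} can be extracted from any local depolarizing noise, or from any imperfect detection of all the $X_a$.

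It is convenient to use the Hermiticity-preserving maps
\[
\X_a\rho=\tfrac1{\sqrt2}\{X_a,\rho\},\qquad \X_{r+a}\rho=-\tfrac{\ii}{\sqrt2}[X_a,\rho],\qquad \mathcal J\rho=\sum_aX_a\rho X_a .
\]
Let $\A$ be the symmetric $2r\times2r$ matrix whose only nonzero entries are $\A_{a,r+a}=\A_{r+a,a}=\lambda_a$. Then $\|\A\|\le1$ and
\begin{equation}\label{eq:bil}
-\ii[A,\cdot\,]=\sum_{\alpha,\beta}\A_{\alpha\beta}\,\X_\alpha\otimes\X_\beta .
\end{equation}
Let $\hh=L^2([0,T];\mathbb R^{2r})$, on which $\A$ acts pointwise. We view its elements as functions of $z=(\alpha,s)$. To apply a \emph{source} $(f,x)\in\hh\times\mathbb R$ to a particle means to add the drift $\sum_\alpha f_\alpha(t)\X_\alpha+x\mathcal J$, acting on that particle, to the linear equation. The parameter $x$ is used only for moment bounds and is zero unless displayed.

\section{Cavity graphon quantum filtering systems}\label{sec:MF}

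Let $R^x(f;y)$ be the solution at time $T$ of \eqref{eq:N} for one particle with record $y$ and source $(f,x)$. Variation of constants gives $R(f;y)=\sum_n\frac1{n!}\langle R_n,f^{\otimes n}\rangle$, with the symmetric kernels
\[
R_n(z_1,\dots,z_n)=\Lambda_{T,s_n}\X_{\alpha_n}\Lambda_{s_n,s_{n-1}}\cdots\X_{\alpha_1}\Lambda_{s_1,0}\,\rho_0,\qquad s_1<\dots<s_n .
\]
By It\^o's formula and Gr\"onwall's lemma, $\Lambda_{t,s}$ increases $\E_\QQ\|\cdot\|_2^2$ by a factor at most $e^{c(t-s)}$. Hence
\begin{equation}\label{eq:ker}
\E_\QQ\|R_n(z_1,\dots,z_n)\|_2^2\le c\,2^n ,
\end{equation}
and the same holds after any fixed number of differentiations in the source. In particular $\sum_nc_1^{-2n}\|R_n\|_{L^2}^2$ is integrable for some $c_1$. We regard the kernels and their first two $x$-derivatives, with this weighted norm, as part of the variable $y$.

For $h\in\hh$ and a symmetric Hilbert--Schmidt operator $\Sigma$ on $\hh$, not necessarily positive, define
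\begin{equation}\label{eq:R}
R(h,\Sigma;y)=\sum_{n,l\ge0}\frac{\langle R_{n+2l},\,h^{\otimes n}\otimes\Sigma^{\otimes l}\rangle}{n!\,l!\,2^l},\qquad Z=\tr R .
\end{equation}
The series is dominated by a square-integrable function of $y$ times $\exp(c_1\|h\|+c_1^2\|\Sigma\|_2/2)$. We write $\nabla$ for the derivative in $h$. Two properties will be used repeatedly.

First, $R$, $\nabla Z$ and $\nabla^2Z$ converge in norm when $(h,\Sigma)$ converges weakly and the kernels converge in norm. Indeed, tensor products of weakly convergent sequences converge weakly, and each kernel defines a compact map.

Second, if $\phi$ is centred Gaussian with trace-class covariance $\Delta$, Wick's formula gives
\begin{equation}\label{eq:heat}
\E_\phi\, R(h+\phi,\Sigma;y)=R(h,\Sigma+\Delta;y),
\end{equation}
and likewise for derivatives in $h$ and $x$.

Call a pair $(\mu,C)$ \emph{causal} if, for every $\alpha\le r$, we have $\mu_\alpha=0$ and $C_{\alpha\beta}(s,s')=0$ for $s>s'$. Put $\mathcal Z(\mu,C)=\E_\QQ Z(\mu,C;y)$.

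\begin{lemma}\label{lem:volterra}
Every causal pair satisfies $\mathcal Z(\mu,C)=1$. At most one bounded measurable family of causal pairs satisfies
\begin{equation}\label{eq:annealed}
\mu_u=\int_I\bar w(u,v)\,\A\nabla\mathcal Z(\mu_v,C_v)\,\dd v,\qquad C_u=\int_Iw(u,v)\,\A\nabla^2\mathcal Z(\mu_v,C_v)\A\,\dd v .
\end{equation}
\end{lemma}

\begin{proof}
By (F1), the kernel $\E_\QQ\tr R_n$ is bounded by $2^{n/2}$. It vanishes when its latest argument has index $\alpha>r$, because commutators are traceless. On the other hand, $\mu^{\otimes n}\otimes C^{\otimes l}$ vanishes when its latest argument has index $\alpha\le r$. So only the constant term of $\mathcal Z(\mu,C)$ survives.

For the same reason, $\nabla\mathcal Z(\mu,C)(z)$ involves only times before $s$, and $\nabla^2\mathcal Z(\mu,C)(z,z')$ only times before $s\vee s'$. Given two solutions, let $D(t)$ be the supremum over $u$ of their squared $L^2$ distance, with all times restricted to $[0,t]$. The series \eqref{eq:R} bounds the squared differences of these two derivatives by $cD(s)$ and $cD(s\vee s')$. Thus $D(t)\le c\int_0^tD(s)\,\dd s$, and $D=0$.
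\end{proof}

Fix a causal pair and a trace-class operator $q\succeq0$. Let $\E_0$ be the expectation under which $h\sim\mathcal N(\mu,q)$ and $y$ is an independent Wiener path, and evaluate $R,Z$ at $(h,C-q;y)$. We call $(\mu,C,q)$ \emph{admissible} if $R\succeq0$ almost surely and
\begin{equation}\label{eq:adm}
\E_0\frac{\|\nabla Z\|^4}{Z^3}\le4\tau,\qquad \E_0\frac{\|\nabla^2Z\|_2^2}{Z}\le4\tau ,
\end{equation}
where $0/0=0$ and a positive number divided by $0$ is infinite. These are the bounds that the particle system satisfies. By \eqref{eq:heat} and Lemma~\ref{lem:volterra}, $\E_0Z=1$. So $\E^q[\,\cdot\,]=\E_0[Z\,\cdot\,]$ defines a probability measure $\PP^q$, under which we set
\[
\gamma=R/Z,\qquad m=\nabla Z/Z,\qquad G=\nabla^2Z/Z .
\]
For a family indexed by $I$, a subscript $v$ refers to the triple $(\mu_v,C_v,q_v)$.

\begin{definition}
A \emph{solution} is a family of admissible triples $(\mu_u,C_u,q_u)_{u\in I}$, continuous in $u$ for the norms $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$, such that
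\begin{equation}\label{eq:system}
\begin{gathered}
\mu_u=\int_I\bar w(u,v)\,\A\,\E^q_v[m]\,\dd v,\qquad C_u=\int_Iw(u,v)\,\A\,\E^q_v[G]\,\A\,\dd v,\\
q_u=\Phi(q)_u:=\int_Iw(u,v)\,\A\,\E^q_v[m\otimes m]\,\A\,\dd v .
\end{gathered}
\end{equation}
\end{definition}

\begin{remark}
If $w=0$, then $C=q=0$ and $h=\mu$. The source $\mu$ generates the mean-field Hamiltonian in \eqref{eq:hartree}, so $\gamma$ is the filter of \cite{AACG}. In general $q$ depends on the horizon $T$, since later records revise the estimate of earlier fields.
\end{remark}

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumptions~\ref{as:J} and~\ref{as:k}, for every $T>0$:
\begin{enumerate}
\item[(i)] a solution exists, and all solutions have the same $(\mu,C)$;
\item[(ii)] the iterates $q^0=0$, $q^{p+1}=\Phi(q^p)$ are admissible and increase to a solution $q^-$, and $q^-\preceq q$ for every solution $q$;
\item[(iii)] the solution is unique if \eqref{eq:small} holds.
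\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \textit{Existence.} This follows from Proposition~\ref{prop:limit}, whose proof uses Lemma~\ref{lem:volterra} but not the present theorem. By \eqref{eq:adm}, $\nabla Z$ and $\nabla^2Z$ vanish almost surely on $\{Z=0\}$. Hence \eqref{eq:heat} turns the first two equations of \eqref{eq:system} into \eqref{eq:annealed}, which proves (i).

\item \textit{Monotonicity.} Fix a label. Let $q''$ be admissible and $0\preceq q'\preceq q''$. Write $h''=h'+\phi$, with independent $h'\sim\mathcal N(\mu,q')$ and $\phi\sim\mathcal N(0,q''-q')$. By \eqref{eq:heat}, $R$ and its derivatives at level $q'$ are the $\phi$-averages of those at level $q''$. The integrands in \eqref{eq:adm} are jointly convex, so $q'$ is admissible. After weighting by the density $Z$ of level $q''$, the pair $(h',y)$ has law $\PP^{q'}$, and
\begin{equation}\label{eq:tower}
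\gamma'=\E[\gamma''\mid h',y],\qquad m'=\E[m''\mid h',y].
\end{equation}
Consequently $\Phi$ is increasing.

\item \textit{The least solution.} By induction, $q^p\preceq q^{p+1}\preceq q$ for every solution $q$. So $q^p_u$ converges in trace norm to an admissible $q^-_u$. Realize the fields $h^p$ as partial sums of a series of independent Gaussians. By \eqref{eq:tower} and martingale convergence, the variables $\gamma,m$ of level $q^p$ converge in $L^2$ to those of level $q^-$. Hence $\Phi(q^-)=q^-$. Continuity in $u$ follows from this equation and the continuity of $w$.

\item \textit{Uniqueness.} Let $q$ be a solution, fix a label, and put $\Delta=q-q^-$. Take $h\sim\mathcal N(\mu,q^-)$ and an independent Wiener process $(W_s)_{s\le1}$ in $\hh$ with covariance $\Delta$. By \eqref{eq:heat},
\[
Z_s=Z(h+W_s,\,C-q^--s\Delta;\,y)
\]
is a nonnegative martingale, with $\dd Z_s=\langle\nabla Z_s,\dd W_s\rangle$ and $\dd\nabla Z_s=\nabla^2Z_s\,\dd W_s$. For $\varepsilon>0$, It\^o's formula shows that $\|\nabla Z_s\|^2/(Z_s+\varepsilon)$ has drift
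\[
\frac1{Z_s+\varepsilon}\Big\|\Big(\nabla^2Z_s-\frac{\nabla Z_s\otimes\nabla Z_s}{Z_s+\varepsilon}\Big)\Delta^{1/2}\Big\|_2^2\le2\tr\Delta\,\Big(\frac{\|\nabla^2Z_s\|_2^2}{Z_s}+\frac{\|\nabla Z_s\|^4}{Z_s^3}\Big).
\]
Each $q^-+s\Delta$ is admissible. Localizing, using Fatou's lemma and letting $\varepsilon\downarrow0$, we obtain
\[
\E^q\|m\|^2-\E^{q^-}\|m\|^2\le16\,\tau\tr\Delta .
\]
The operator $\E^q[m\otimes m]-\E^{q^-}[m\otimes m]$ is positive and $\|\A\|\le1$. So the function $D(u)=\tr(q_u-q_u^-)\ge0$ satisfies $D\le16\tau\,\mathcal T_wD$. Under \eqref{eq:small} it vanishes.\qedhere
\end{enumerate}
\end{proof}

\section{Propagation of chaos for the conditional state}\label{sec:chaos}

In this section $S$ and $K$ are disjoint subsets of $[N]$ of bounded size, which may depend on $N$. Limits are asserted along arbitrary such sequences, and are therefore uniform in the choice of sites.

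\subsection{Hidden records}
Give each particle a further Wiener process $B^j$ in $\mathbb R^{2r}$, and add to \eqref{eq:N} the term
\[
\sqrt\kappa\sum_{j,\alpha}\X_{\alpha,j}\boldsymbol\varrho_t\,\dd B^{j,\alpha}_t .
\]
This amounts to observing the channels $\sqrt{\kappa/2}\,X_a$ and $-\ii\sqrt{\kappa/2}\,X_a$, whose dissipators add up to $\kappa\mathcal D[X_a]$. Let $\tilde\varrho^S$ be the solution at time $T$ for the particles \emph{outside} $S$, and put $\PP^S=\tr\tilde\varrho^S\cdot\QQ$. By (F2), $\PP^\emptyset$ extends $\PP$. Under $\PP^S$, the records of $S$ and the couplings touching $S$ keep their reference laws and are independent of the rest.

For $f\in\hh$ define
\[
\xi_j(f)=\kappa^{-1/2}\int_0^Tf\cdot\dd B^j .
\]
The drift of $B^j$ under $\PP^S$ is bounded. So all moments of $\xi_j(f)$ are bounded uniformly in $N$, $S$ and $j$.

We now reveal a few hidden records. Independently of everything else, choose $n_*$ uniformly in $\{0,\dots,\lceil N^{1/4}\rceil-1\}$ and then $n_*$ independent uniform sites. Call these sites \emph{pinned}, and let $P$ be the set they form. Let $\F^S$ be generated by these choices, the couplings and records $Y^j$ outside $S$, and the $B^j$ with $j\in P\setminus S$.

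By (F2), $\varrho^S=\E_\QQ[\tilde\varrho^S\mid\F^S]$ solves a linear filtering equation. Write $\varrho^S(f,x)$ for its solution with sources $(f_j,x_j)$ at the unpinned sites. Shifting $\dd B^j$ by $\kappa^{-1/2}f_j\,\dd t$ produces the source $f_j$, so the Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\frac{\tr\varrho^S(f,0)}{\tr\varrho^S}=\E^S\Big[\exp\sum_{j\notin S\cup P}\Big(\xi_j(f_j)-\frac{\|f_j\|^2}{2\kappa}\Big)\,\Big|\,\F^S\Big].
\end{equation}
Consider the function $\tr\varrho^S(f,x)/\tr\varrho^S$ at the origin. Let $m_j^S$ and $G_j^S$ be its gradient and Hessian in $f_j$, and let $\nu_j^S$ be the result of applying $\partial_{x_j}^2+\kappa^{-1}\partial_{x_j}$. Set all three to zero for $j\in S\cup P$. For the other sites, \eqref{eq:CM} gives
\begin{equation}\label{eq:mom}
\langle m_j^S,f\rangle=\E^S[\xi_j(f)\mid\F^S],\qquad \langle f,G_j^Sf\rangle=\E^S[\xi_j(f)^2\mid\F^S]-\kappa^{-1}\|f\|^2 .
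\end{equation}

\begin{lemma}[Moment bounds]\label{lem:mom}
We have $\|m_j^S\|^4\le4\nu_j^S$, $\|G_j^S\|_2^2\le4\nu_j^S$ and $\E^S\nu_j^S\le\tau$.
\end{lemma}

\begin{proof}
Use (F3) with the conditional inner product $(\psi',\psi'')=\E_\QQ[\psi'^\dagger\psi''\mid\F^S]/\tr\varrho^S$, for which $\psi$ has norm one. For $\zeta=(a,s)\in[r]\times[0,T]$, let $\psi_\zeta$ be $\psi$ with $X_{a,j}$ inserted at time $s$. Let $\psi_{\zeta\zeta'}$ carry two insertions. Put
\[
n_1=\int(\psi_\zeta,\psi_\zeta)\,\dd\zeta,\qquad n_2=\iint(\psi_{\zeta\zeta'},\psi_{\zeta\zeta'})\,\dd\zeta\,\dd\zeta' .
\]
These are the first two derivatives in $x_j$, so $\nu_j^S=n_2+n_1/\kappa$. Since $\sum_aX_a^2\preceq\mathbf1$, we have $\E^Sn_1\le T$ and $\E^Sn_2\le T^2$.

Set $x_j=\kappa(t-1)$. This multiplies the term $\kappa\mathcal J$ of the equation at site $j$ by $t$. By (F1), the normalized trace is a power series in $t$ with nonnegative coefficients, and it equals one at $t=1$. It is thus the generating function of a law on $\mathbb N$, with factorial moments $\kappa n_1$ and $\kappa^2n_2$. The variance of this law is nonnegative, which says that $n_1^2\le n_2+n_1/\kappa$.

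Finally, $(\X_a,\X_{r+a})$ is a unitary combination of left and right multiplication by $X_a$. Therefore, by Cauchy--Schwarz,
\[
\|m_j^S\|^2=2\int|(\psi,\psi_\zeta)|^2\le2n_1,\qquad
\|G_j^S\|_2^2=2\iint\big(|(\psi,\psi_{\zeta\zeta'})|^2+|(\psi_\zeta,\psi_{\zeta'})|^2\big)\le2n_2+2n_1^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Decorrelation]\label{lem:pin}
Fix $f\in\hh$ and put $U_j=\xi_j(\A f)$. Uniformly in $u\in I$,
\[
\frac1{N^2}\sum_{j,l\notin S}\E^S\big[\Cov(U_j,U_l\mid\F^S)^2\big]\to0,\qquad
\E^S\Var\Big(\frac1N\sum_{j\notin S}w(u,u_j)U_j^2\,\Big|\,\F^S\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Let $V_j$ be $U_j$ for all $j$, or $U_j^2$ for all $j$. A subscript $n$ denotes conditioning with $n$ pins. Revealing $B^l$ lowers a variance at least as much as linear regression on $V_l$ does. Hence
\[
\E^S\Var_n(V_j)-\E^S\Var_{n+1}(V_j)\ge\frac1N\sum_{l\notin S}\E^S\frac{\Cov_n(V_j,V_l)^2}{\Var_n(V_l)} .
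\]
Average over $n$. The left side telescopes, and Cauchy--Schwarz gives
\[
\frac1N\sum_{l\notin S}\E^S|\Cov(V_j,V_l\mid\F^S)|\le cN^{-1/8}.
\]
The second claim follows at once. The first follows by interpolation with the bounds on higher moments.
\end{proof}

\subsection{Adding particles}
Define the empirical parameters
\begin{gather*}
\mu_u^S=\frac1N\sum_j\bar w(u,u_j)\A m_j^S,\qquad C_u^S=\frac1N\sum_jw(u,u_j)\A G_j^S\A,\\
q_u^S=\frac1N\sum_jw(u,u_j)\,\A m_j^S\otimes\A m_j^S .
\end{gather*}
We compare the system without $S\cup K$ to the system without $S$. For $i\in K$ put
\[
h_i=\sum_{j\notin S\cup K}J_{ij}\A m_j^{S\cup K},\qquad \Sigma_i=C_{u_i}^{S\cup K}-q_{u_i}^{S\cup K}.
\]
By Lemma~\ref{lem:mom}, their norms are tight under $\PP^{S\cup K}$. With sources at the sites of $K$ only, set
\[
\mathsf R(f,x)=\mathbb I_{\{P\cap K=\emptyset\}}\,\frac{\tr_{[N]\setminus(S\cup K)}\varrho^S(f,x)}{\tr\varrho^{S\cup K}},\qquad \mathsf Z=\tr\mathsf R(0,0).
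\]
The event $P\cap K=\emptyset$ has probability $1-o(1)$ under all our measures. On this event, $\mathsf Z$ is the density of $\PP^S$ with respect to $\PP^{S\cup K}$ on $\F^S$. The conditional state of $K$ given $\F^S$ is $\rho_*^K=\mathsf R(0,0)/\mathsf Z$. Derivatives of $\tr\mathsf R$ give $\mathsf Zm_i^S$, $\mathsf ZG_i^S$ and $\mathsf Z\nu_i^S$.

\begin{lemma}[Cavity formula]\label{lem:cav}
Let $\partial$ be a mixed derivative of order at most two at $(f,x)=0$, taken in fixed directions. Under $\PP^{S\cup K}$, the sequence $\partial\mathsf R$ is uniformly integrable, and
\[
\partial\Big(\mathsf R(f,x)-\bigotimes_{i\in K}R^{x_i}(h_i+f_i,\Sigma_i;Y^i)\Big)\longrightarrow0\quad\text{in probability}.
\]
In particular, $\PP^S$ is contiguous to $\PP^{S\cup K}$ on $\F^S$.
\end{lemma}

\begin{proof}
Expectations are under $\PP^{S\cup K}$ unless indicated, and $j$ runs over the sites outside $S\cup K\cup P$.
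\begin{enumerate}
\item \textit{Expansion.} The $L^1$ norm of $\partial\mathsf R$ is the $L^1(\QQ)$ norm of its numerator. By Duhamel's formula and (F1), deleting a set of edges changes $\partial\mathsf R$ in $L^1$ by at most $c$ times the expected sum of their absolute couplings. Delete the edges inside $K$ and those between $K$ and $P$. This costs $O(N^{-1/4})$.

By \eqref{eq:bil}, the remaining edges at $K$ contribute the drift $\sum_{i\in K}\sum_\alpha\X_{\alpha,i}\otimes\mathcal B_{i,\alpha}$, where
\[
\mathcal B_{i,\alpha}=\sum_{j,\beta}J_{ij}\A_{\alpha\beta}\X_{\beta,j}.
\]
Let $\mathbf R(f,x)=\bigotimes_{i\in K}R^{x_i}(f_i;Y^i)$. The Dyson series in this drift reads
\begin{equation}\label{eq:dyson}
\partial\mathsf R=\sum_n\frac1{n!}\langle\partial\nabla^n\mathbf R,\,b_n\rangle\quad\text{on }\{P\cap K=\emptyset\}.
\end{equation}
Here $b_n$ is the trace of $\varrho^{S\cup K}$ with $n$ chronological insertions of the maps $\mathcal B_{i,\alpha}$, divided by $\tr\varrho^{S\cup K}$. It is a symmetric kernel, independent of $\mathbf R$.

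\item \textit{Uniform convergence.} We claim that $\E|b_n|\le c^n\sqrt{n!}$ at every point. Split each $\mathcal B_{i,\alpha}$ into a left and a right multiplication by an operator $\sum_jJ_{ij}X_{a,j}$, and apply (F3). Let $\psi'$ carry $l$ such insertions. The couplings at $K$ are independent of the propagators, so
\[
\E_\QQ\|\psi'\|^2\le\sum_{j_1,\dots,j_{2l}\notin S\cup K}\Big|\E\prod_{t=1}^{2l}J_{i_tj_t}\Big|\le\E\big(\|\bar w\|_\infty+c_0|\mathsf g|\big)^{2l}\le c^{2l}\,l!,
\]
where $\mathsf g$ is standard normal. For the middle inequality, replace the moments of the $g_{ij}$ by the dominating Gaussian moments and use H\"older's inequality. Cauchy--Schwarz proves the claim.

With \eqref{eq:ker}, the series \eqref{eq:dyson} therefore converges in $L^1$, uniformly in $N$. At the cost of a uniformly small $L^1$ error, we may truncate it and project each kernel $\partial\nabla^n\mathbf R$ on tensors of finitely many basis vectors of $\hh^K$. The same operations change the series \eqref{eq:R} for $\bigotimes_iR(h_i,\Sigma_i;Y^i)$ and its derivatives by little in probability, because $h_i$ and $\Sigma_i$ have tight norms.

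By polarization it remains to prove the following for fixed $f\in\hh^K$. The variable $\langle b_n,f^{\otimes n}\rangle$ is bounded in $L^2$, and it differs by $o(1)$ in probability from the $n$-th derivative at $t=0$ of
\begin{equation}\label{eq:gauss}
\exp\sum_{i\in K}\Big(t\langle h_i,f_i\rangle+\frac{t^2}2\langle f_i,\Sigma_if_i\rangle\Big).
\end{equation}

\item \textit{Gaussian approximation.} Put $\delta_{ij}=\xi_j(\A f_i)-\langle m_j^{S\cup K},\A f_i\rangle$ and $\Xi=\sum_{i,j}J_{ij}\delta_{ij}$. By \eqref{eq:CM}, $\langle b_n,f^{\otimes n}\rangle$ is the $n$-th derivative at zero of
\begin{equation}\label{eq:true}
\exp\Big(t\sum_i\langle h_i,f_i\rangle-\frac{t^2\mathsf v}2\Big)\,\E[e^{t\Xi}\mid\F^S],\qquad \mathsf v=\frac1\kappa\sum_j\Big\|\sum_iJ_{ij}\A f_i\Big\|^2 .
\end{equation}
The couplings at $K$ are independent of the $\xi_j$ and of $\F^{S\cup K}$. So $\Xi$, $\mathsf v$ and $\langle h_i,f_i\rangle$ are bounded in every $L^p$, which gives the $L^2$ bound.

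Let $\delta^1,\delta^2$ be conditionally independent copies of $\delta$ given $\F^S$, with corresponding sums $\Xi_1,\Xi_2$. Define
\[
O_{bb'}=\frac1N\sum_{i,j}w(u_i,u_j)\,\delta^b_{ij}\delta^{b'}_{ij},\qquad \sigma^2=\E[O_{11}\mid\F^{S\cup K}].
\]
The first part of Lemma~\ref{lem:pin} shows that $O_{12}$ and the part of $\Xi$ containing $\bar w$ tend to zero. Next write $\delta^2=U^2-\bar U^2-2\bar U\delta$, where $U=\xi_j(\A f_i)$ and $\bar U$ is its conditional mean. The two parts of that lemma, with Cauchy--Schwarz, then give $O_{bb}-\sigma^2\to0$. By interpolation these limits hold in every $L^p$.

Let $\mathsf m_l=\sigma^l\E\mathsf g^l$. We have
\[
\E\big(\E[\Xi^l\mid\F^S]-\mathsf m_l\big)^2=\E\big[(\Xi_1^l-\mathsf m_l)(\Xi_2^l-\mathsf m_l)\big].
\]
Drop the part containing $\bar w$, and integrate first over the $g_{ij}$ with $i\in K$. Terms in which an edge occurs four or more times contribute $O(1/N)$. The pairings give the Gaussian value, a polynomial in $O_{11},O_{22},O_{12},\sigma^2$ that vanishes when $O_{11}=O_{22}=\sigma^2$ and $O_{12}=0$. So the right side tends to zero.

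Finally, \eqref{eq:mom} and the law of large numbers for $\mathsf v$ give $\sigma^2-\mathsf v-\sum_i\langle f_i,\Sigma_if_i\rangle\to0$. Thus the Taylor coefficients of \eqref{eq:gauss} and \eqref{eq:true} differ by $o(1)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Limiting system}
A \emph{statistic} is a family of $\F^S$-measurable vectors $a_j^S\in\hh$, zero for $j\in S$, such that
\[
\limsup_N\max_{|S|\le s,\,j}\E^S\|a_j^S\|^4<\infty\quad\text{for every }s.
\]
It is \emph{stable} if, for $i\ne j$, each coordinate of $a_j^S-a_j^{S\cup\{i\}}$ tends to zero in $\PP^S$-probability. A stable statistic satisfies
\begin{equation}\label{eq:stab}
\frac1N\sum_j\langle a_j^S-a_j^{S\cup K},f\rangle^2\to0\quad\text{in }\PP^S\text{-probability}.
\end{equation}
To see this, remove the sites of $K$ one at a time and use contiguity. The average of the summands truncated at one tends to zero. The averages of $\|a_j^S\|^4$ and $\|a_j^{S\cup K}\|^4$ are tight under $\PP^S$, the latter by contiguity, so the truncation can be removed.

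\begin{lemma}\label{lem:stable}
The statistic $m$ is stable, and the coordinates of $G$ have the same property. Every limit in law of $(\mu^S,C^S)$ under $\PP^S$ is causal.
\end{lemma}

\begin{proof}
Start from the system without $S\cup\{i,j\}$. Apply Lemma~\ref{lem:cav} twice, once adding $\{j\}$ and once adding $\{i,j\}$. Both applications involve the same $Z_j=Z(h_j,\Sigma_j;Y^j)$. Their conclusions hold under $\PP^S$ by contiguity.

The second density satisfies $\mathsf Z=Z_iZ_j+o(1)$ and $\PP^S(\mathsf Z<\varepsilon)\le\varepsilon+o(1)$. Since $Z_i$ is tight, so is $1/Z_j$. Hence $m_j^S$ and $m_j^{S\cup\{i\}}$ both equal $\nabla Z_j/Z_j+o(1)$ in each coordinate. The proof for $G$ is the same.

By (F2), $B^{j,\alpha}$ has no drift when $\alpha>r$. Let $f$ be supported on such indices and on $[t,T]$, and let $f'$ be supported on $[0,t]$. The $\xi_j(f)$ are then independent centred Gaussians, independent of the past at time $t$. So averages of $\xi_j(f)$ and of $\xi_j(f)\xi_j(f')$ with bounded weights tend to zero in $L^2$. Conditioning on $\F^S$ and using \eqref{eq:mom} gives causality, because $\A$ exchanges the indices $a$ and $r+a$.
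\end{proof}

Take finitely many stable statistics $a^{(0)}=m,a^{(1)},\dots$, and define
\[
q_u^{S,bb'}=\frac1N\sum_jw(u,u_j)\,\A a_j^{(b),S}\otimes\A a_j^{(b'),S},\qquad
\phi_i^b=\frac1{\sqrt N}\sum_{j\notin S\cup K}g_{ij}\A a_j^{(b),S\cup K}\quad(i\in K).
\]
Let $\theta^S=(\mu^S,C^S,(q^{S,bb'})_{b,b'})$. Its norms, with the trace norm for the covariances, are bounded by tight averages. Its modulus of continuity in $u$ is bounded by such an average times those of $w$ and $\bar w$. So $\theta^S$ has subsequential limits in law, and they are continuous in $u$. We write $q=q^{00}$.

\begin{lemma}[Local limit]\label{lem:local}
Suppose that $\theta^S\to\theta$ in law under $\PP^S$, and that $K=\{i_1,\dots,i_k\}$ with $u_{i_l}\to v_l$.
\begin{enumerate}
\item[(a)] Under $\PP^{S\cup K}$, the vector $(\theta^{S\cup K},(\phi_i,Y^i)_{i\in K})$ converges in law to $(\theta,(\phi_l,y_l)_l)$. Given $\theta$, all the $\phi_l,y_l$ are independent, $\phi_l$ is centred Gaussian with covariance $(q^{bb'}_{v_l})$, and $y_l$ is a Wiener path.
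\item[(b)] Under $\PP^S$, the same holds with $\theta^S$ in place of $\theta^{S\cup K}$, and with the conditional law of each pair weighted by $Z_l=Z(\mu_{v_l}+\phi_l^0,\,C_{v_l}-q_{v_l};\,y_l)$. Jointly, $\rho_*^K$ converges to $\bigotimes_lR_l/Z_l$, and $m^S_{i_l},G^S_{i_l}$ converge to $\nabla Z_l/Z_l,\nabla^2Z_l/Z_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\theta^{S\cup K}\to\theta'$ under $\PP^{S\cup K}$. The couplings and records at $K$ are independent of $\F^{S\cup K}$. Lyapunov's central limit theorem applies conditionally, because $N^{-2}\sum_j\|a_j^{(b),S\cup K}\|^4\to0$. This gives (a) with $\theta'$ in place of $\theta$.

Since $h_i=\mu_{u_i}^{S\cup K}+\phi_i^0$, Lemma~\ref{lem:cav} shows that $\mathsf R$ and its derivatives converge jointly to those of $\bigotimes_lR_l$. Adding only one site shows that each $R_l\succeq0$. By uniform integrability of $\mathsf Z$, the limit under $\PP^S$ is obtained by weighting with $\prod_lZ_l$. The denominators in (b) are positive almost surely under this weighted law.

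By Lemmas~\ref{lem:stable} and~\ref{lem:volterra}, each $Z_l$ has conditional mean one given $\theta'$. So the weighting does not change the law of $\theta'$. Finally, \eqref{eq:stab} and its analogue for first powers of the coordinates of $G$ give $\theta^S-\theta^{S\cup K}\to0$ under $\PP^S$. Thus $\theta'$ and $\theta$ have the same law.
\end{proof}

\begin{proposition}\label{prop:limit}
Every limit in law of $(\mu^S,C^S,q^S)$ under $\PP^S$ is almost surely a solution of \eqref{eq:system}.
\end{proposition}

\begin{proof}
Take $K=\{i\}$ with $u_i\to v$. Multiply the pointwise bounds of Lemma~\ref{lem:mom} by powers of $\mathsf Z$ and pass to the limit by Lemmas~\ref{lem:cav} and~\ref{lem:local}(a). With $\Upsilon=(\partial_x^2+\kappa^{-1}\partial_x)Z$, we obtain almost surely
\begin{equation}\label{eq:point}
R\succeq0,\qquad\Upsilon\ge0,\qquad\|\nabla Z\|^4\le4Z^3\Upsilon,\qquad\|\nabla^2Z\|_2^2\le4Z\Upsilon .
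\end{equation}
These are closed conditions. By continuity in $v$, for almost every $\theta$ they hold at every label.

Let $V_i$ be a coordinate of $\A m_i^S\otimes\A m_i^S$, and let $F_v(\theta)$ be the same coordinate of $\A\E_v^q[m\otimes m]\A$. The $V_i$ are bounded in $L^2$. For bounded continuous $\chi$, Lemma~\ref{lem:local}(b) therefore gives $\E^S[\chi(\theta^S)V_i]\to\E[\chi(\theta)F_v(\theta)]$ whenever $u_i\to v$. By dominated convergence,
\begin{equation}\label{eq:avg}
\E^S\Big[\chi(\theta^S)\,\frac1N\sum_iw(u,u_i)V_i\Big]\longrightarrow\E\Big[\chi(\theta)\int_Iw(u,v)F_v(\theta)\,\dd v\Big].
\end{equation}
The average on the left is itself a coordinate of $\theta^S$. As $\chi$ is arbitrary, $q_u=\Phi(q)_u$ almost surely. The equations for $\mu$ and $C$ follow in the same way, and all three hold for every $u$ by continuity.

By \eqref{eq:point} and \eqref{eq:heat}, the pair $(\mu,C)$ solves \eqref{eq:annealed}, so it is deterministic. By \eqref{eq:heat} again, $\E_0\Upsilon$ depends only on $(\mu_v,C_v)$ and is deterministic too. By uniform integrability it equals $\lim\E^S\nu_i^S\le\tau$. Now \eqref{eq:point} gives \eqref{eq:adm}.
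\end{proof}

\subsection{Message passing}
We next construct estimators that use only $J$ and $Y$. Let $(\mu,C)$ and $q^p$ be as in Theorem~\ref{thm:wp}. Set $a^{0,S}_j=0$ and, for $i\notin S$,
\begin{equation}\label{eq:MP}
h_i^{p,S}=\mu_{u_i}+\frac1{\sqrt N}\sum_{j\notin S\cup\{i\}}g_{ij}\A a_j^{p,S\cup\{i\}},\qquad
a_i^{p+1,S}=\Big[\frac{\nabla Z}{Z}\big(h_i^{p,S},\,C_{u_i}-q^p_{u_i};\,Y^i\big)\Big]_{\ell_{p,N}} .
\end{equation}
The bracket is the projection on the centred ball of radius $\ell_{p,N}$, and the message is zero if $Z\le0$. The estimate $\hat\gamma_i^p$ is the density matrix closest in $\|\cdot\|_2$ to $(R/Z)(h_i^{p,\emptyset},C_{u_i}-q^p_{u_i};Y^i)$, or $\rho_0$ if $Z\le0$. It requires $O(N^p)$ evaluations of one-particle maps.

\begin{lemma}\label{lem:MP}
There are deterministic radii $\ell_{p,N}\to\infty$ with the following properties, for every $p$.
\begin{enumerate}
\item[(a)] The family $a^p$ is a stable statistic. For $a^{(1)}=a^p$, both $q^{S,11}$ and $q^{S,01}$ converge to $q^p$ under $\PP^S$.
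\item[(b)] In Lemma~\ref{lem:local}(b), $h_{i_l}^{p,S}$ converges jointly to $h'_l=\mu_{v_l}+\phi_l^1$. Given $\theta$, the fields $h_l'$ and $\mu_{v_l}+\phi_l^0$ are coupled as in \eqref{eq:tower}, with $q'=q^p$ and $q''=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $p=0$. Assume it for some $p$.

Under $\PP^{S\cup\{i\}}$ the couplings at $i$ are independent of the messages entering $h_i^{p,S}$ and $\phi_i^1$. By \eqref{eq:stab}, each coordinate of $h_i^{p,S}-\mu_{u_i}-\phi_i^1$ has a conditional variance that tends to zero, and the norms are tight. Contiguity transfers both facts to $\PP^S$. Under the unweighted limit law, the identities $q^{01}=q^{11}=q^p$ say that $\phi^0-\phi^1$ is independent of $\phi^1$, with covariance $q-q^p$. This proves (b).

In particular $(h_i^{p,S},Y^i)$ converges in law to $\PP_v^{q^p}$, under which $Z>0$. So the unprojected message converges in law, in the norm topology, to the variable $m$ of level $q^p$. The preceding paragraph with $K=\{i,j\}$ shows that $h_i^{p,S}$ and $h_i^{p,S\cup\{j\}}$ converge jointly to the same limit. Hence the unprojected messages have the stability property.

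For fixed $\ell$ and $s$, the fourth moments of the messages projected at radius $\ell$ have limit superior at most $4\tau$, uniformly over $|S|\le s$ and $i$. A diagonal choice gives $\ell_{p,N}\to\infty$ for which the limit superior is at most $4\tau+1$ for every $s$. The projection is then inactive with probability tending to one, so $a^{p+1}$ is a stable statistic.

Apply Lemma~\ref{lem:local} to $(m,a^p,a^{p+1})$. By (b) and \eqref{eq:tower}, the limits of $a_i^{p+1}\otimes a_i^{p+1}$ and $m_i\otimes a_i^{p+1}$ both have conditional mean $\E_v^{q^p}[m\otimes m]$ given $\theta$. The argument \eqref{eq:avg} identifies both empirical averages with $\Phi(q^p)=q^{p+1}$. This is (a) for $p+1$.
\end{proof}

\subsection{Propagation of chaos}
Fix $k$, and let $K=\{i_1,\dots,i_k\}$ consist of distinct sites with $u_{i_l}\to v_l$. Put
\[
\mathsf P(q)=\prod_{l=1}^k\E^q_{v_l}[\tr\gamma^2],\qquad \mathsf P^+=\sup\{\mathsf P(q):q\text{ is a solution}\}.
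\]

\begin{theorem}[Propagation of chaos]\label{thm:chaos}
Let Assumptions~\ref{as:J} and~\ref{as:k} hold, let $T>0$, and use the radii of Lemma~\ref{lem:MP}.
\begin{enumerate}
\item[(i)] With no further condition, for every $p$,
\begin{gather*}
\mathsf P(q^-)\le\liminf_N\E_\PP\tr\big[(\rho_T^K)^2\big]\le\limsup_N\E_\PP\tr\big[(\rho_T^K)^2\big]\le\mathsf P^+,\\
\limsup_N\E_\PP\Big\|\rho_T^K-\bigotimes_{i\in K}\hat\gamma_i^p\Big\|_2^2\le\mathsf P^+-\mathsf P(q^p).
\end{gather*}
\item[(ii)] Suppose that \eqref{eq:system} has a unique solution $q$, as it does under \eqref{eq:small}. Then the last bound tends to zero as $p\to\infty$, and under $\PP$
\[
\big(\rho_T^K,\,Y^{i_1},\dots,Y^{i_k}\big)\ \longrightarrow\ \big(\gamma_1\otimes\dots\otimes\gamma_k,\,y_1,\dots,y_k\big)\quad\text{in law}.
\]
The pairs $(\gamma_l,y_l)$ are independent, and the $l$-th is distributed as $(\gamma,y)$ under $\PP^q_{v_l}$.
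\end{enumerate}
\end{theorem}

\begin{proof}
Take $S=\emptyset$ and write $\hat\gamma=\bigotimes_{i\in K}\hat\gamma_i^p$. Pass to a subsequence along which $\theta^\emptyset$ converges. By Proposition~\ref{prop:limit}, its limit contains a possibly random solution $q$. Lemmas~\ref{lem:local} and~\ref{lem:MP}, with \eqref{eq:tower} and conditional independence, give
\[
\E\tr\big[(\rho_*^K)^2\big]\to\E\,\mathsf P(q)\le\mathsf P^+,\qquad \E\tr(\rho_*^K\hat\gamma)\to\mathsf P(q^p),\qquad \E\tr\hat\gamma^2\to\mathsf P(q^p).
\]
We now remove the pins. By (F2), $\rho_T^K=\E[\rho_*^K\mid J,Y]$, while $\hat\gamma$ is a function of $(J,Y)$. Therefore
\begin{gather*}
2\,\E\tr(\rho_*^K\hat\gamma)-\E\tr\hat\gamma^2\le\E\tr\big[(\rho_T^K)^2\big]\le\E\tr\big[(\rho_*^K)^2\big],\\
\E\|\rho_T^K-\hat\gamma\|_2^2\le\E\|\rho_*^K-\hat\gamma\|_2^2 .
\end{gather*}
Step 3 in the proof of Theorem~\ref{thm:wp} shows that $\mathsf P(q^p)\to\mathsf P(q^-)$. This proves (i).

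Under uniqueness, $\mathsf P^+=\mathsf P(q^-)$. By Lemma~\ref{lem:MP}(b), the pairs $(\hat\gamma_{i_l}^p,Y^{i_l})$ converge to independent pairs with laws given by $\PP_{v_l}^{q^p}$. These converge in turn to the laws given by $\PP^q_{v_l}$ as $p\to\infty$. Together with the error bound in (i), this proves (ii).
\end{proof}

When the coupling operators are themselves monitored, the observed records can do the work of the pins. Replace the term $\kappa\sum_a\mathcal D[X_a]$ in \eqref{eq:N} by the channels $\sqrt{\kappa_0/2}\,X_a$ and $-\ii\sqrt{\kappa_0/2}\,X_a$, with $\kappa_0>0$. Let them be detected with efficiency $\eta_0\in(0,1)$ and not be used for feedback. This \emph{heterodyne model} is a case of \eqref{eq:N}, with $\kappa=(1-\eta_0)\kappa_0$ and additional perfectly detected channels of rate $\eta_0\kappa_0$.

\begin{theorem}[All horizons and coupling strengths]\label{thm:het}
Consider the heterodyne model under Assumption~\ref{as:J}. Let $\eta_0$ be uniform on a compact subinterval of $(0,1)$ of positive length, independent of the couplings and known to the observer. For every $T>0$,
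\[
\E\Big\|\rho_T^K-\bigotimes_{i\in K}\rho_T^{\{i\}}\Big\|_2\longrightarrow0 .
\]
Every limit in law of $(\eta_0,\rho_T^K)$ has the form $(\eta_0,\gamma_1\otimes\dots\otimes\gamma_k)$. Here there is a possibly random solution $q$ of \eqref{eq:system} at efficiency $\eta_0$ such that, given $(\eta_0,q)$, the $\gamma_l$ are independent and distributed as $\gamma$ under $\PP^q_{v_l}$.
\end{theorem}

\begin{proof}
Take $P=\emptyset$ and adjoin $\eta_0$ to every $\F^S$. We first prove Lemma~\ref{lem:pin} in this setting.

For each fixed $\eta_0$, the pinned version of that lemma, \eqref{eq:mom} and Proposition~\ref{prop:limit} show that $N^{-1}\sum_jw(u,u_j)U_j^2$ converges in $L^2$ to a constant, because $C$ is deterministic. Dominated convergence over $\eta_0$ gives the second claim of the lemma.

For the first claim, let $B'^j$ be the observed heterodyne record, and put
\[
B^{0,j}=\sqrt{\eta_0}\,B'^j+\sqrt{1-\eta_0}\,B^j,\qquad B^{1,j}=\sqrt{1-\eta_0}\,B'^j-\sqrt{\eta_0}\,B^j .
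\]
The equation for $\tilde\varrho^S$ involves these processes only through $\sqrt{\kappa_0}\,B^0$. So under $\PP^S$ the joint law of $B^0$, the couplings and the other records does not depend on $\eta_0$, and $B^1$ is an independent Wiener process. Thus $B'=\sqrt{\eta_0}B^0+\sqrt{1-\eta_0}B^1$ is a Gaussian observation of $B^0$ with signal-to-noise ratio $s=\eta_0/(1-\eta_0)$.

By scaling, assume $\|\A f\|=1$, and put $V_j=\int\A f\cdot\dd B^{0,j}$. Realize all values of $s$ at once by observing, for each orthonormal coordinate $V$ of $B^0$, the process $sV+\beta_s$ with an independent Brownian motion $\beta$. Its current value is a sufficient statistic. The innovations $W^l$ of the coordinates $V_l$ are independent Brownian motions in the observation filtration. For bounded adapted $\varphi_l$,
\[
\E^S\Big[V_j\sum_l\int_0^{s_1}\varphi_l\,\dd W^l\Big]=\sum_l\int_0^{s_1}\E^S\big[\varphi_l\Cov_s(V_j,V_l)\big]\dd s .
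\]
Cauchy--Schwarz and the It\^o isometry then give
\[
\sum_{l\notin S}\int_0^\infty\E^S\big[\Cov_s(V_j,V_l)^2\big]\dd s\le\E^SV_j^2\le c .
\]
Given the observations, $U_j$ is a known quantity plus $V_j/((1-\eta_0)\sqrt{\kappa_0})$. Since $s$ has a bounded density, the first expression in Lemma~\ref{lem:pin} is $O(1/N)$.

The proofs of Lemmas~\ref{lem:cav}--\ref{lem:local} and Proposition~\ref{prop:limit} needed the pins only through Lemma~\ref{lem:pin}. We repeat them with $\eta_0$ adjoined to $\theta^S$, and with independence understood conditionally on $\eta_0$. This is legitimate because all bounds are uniform on the interval and the kernels $R_n$ are $L^2$-continuous in $\eta_0$. The bound $\E_0\Upsilon\le\tau$ has already been proved for each $\eta_0$. Now $\rho_*^K=\rho_T^K$ for $S=\emptyset$, so Lemma~\ref{lem:local}(b) describes the limit points. All of them are product states, which gives the first assertion.
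\end{proof}

\section{Application}\label{sec:app}

\subsection{A solvable Ising system}
Take qubits with $A=\sigma_z\otimes\sigma_z$, $L=\sigma_z$, $\eta=1$, $\tilde H=0$, $\bar w=0$ and $w=1$. Start each qubit in the $+1$ eigenvector of $\sigma_x$. Equation \eqref{eq:N} then acts separately on each matrix entry in the $\sigma_z$ basis. The records are independent, identically distributed and independent of $J$, and the coherence of particle $i$ is
\[
\big(\rho_T^{\{i\}}\big)_{+-}=\frac{e^{-2\kappa T}}{2\cosh(2Y_T^i)}\prod_{j\ne i}\Big(\cos(2TJ_{ij})-\ii\tanh(2Y_T^j)\sin(2TJ_{ij})\Big).
\]
Let $b=\E_\PP\tanh^2(2Y_T^1)\in(0,1)$. Expanding the logarithm to second order, the product converges in law to
\[
\exp\big(-2\ii T\sqrt b\,\mathsf g-2T^2(1-b)\big),
\]
with $\mathsf g$ standard normal and independent of $Y^i$. The random phase is the effect of $h$, and the observer computes it from the other records. The damping is the effect of $C-q$. The Hamiltonian \eqref{eq:hartree} vanishes here and predicts neither.

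\subsection{Transverse fields and feedback}
Now detect $L=\sigma_z$ with efficiency $\eta<1$ and no other noise, so that $\kappa=1-\eta$. Allow $\tilde H_t=\alpha_t(Y^i)\sigma_x$ with any bounded non-anticipating $\alpha$, and any continuous $\bar w$. As variance profile take $w(u,v)=uv$, the graphon used for state preparation in \cite{AACG}; then $\|\mathcal T_w\|=1/3$. The entrywise solution is no longer available. Theorem~\ref{thm:chaos} identifies the limit of the exact filter, and \eqref{eq:MP} approximates it, whenever
\[
T^2+\frac T{1-\eta}<\frac3{16}.
\]

\section{Conclusion and perspectives}\label{sec:end}
For couplings of size $N^{-1/2}$ and positive dephasing, the system \eqref{eq:system} describes the marginals of the conditional state whenever its solution is unique. Under heterodyne detection with a randomized efficiency it describes their limit points at every horizon.

Three questions are left open. We do not know whether several solutions occur when \eqref{eq:small} fails, nor which one the filter would then select. Selection of a solution other than $q^-$ could separate optimal estimation from message passing. Our arguments need $\kappa>0$ and say nothing about perfectly observed pure trajectories. Finally, the convergence is proved at each fixed time and without a rate in $N$.

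\end{document}
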